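# Second-Order Differentiability of Cramér Transforms and their Characterisation by Wetterich's Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a measure with all exponential moments on a locally convex space, we prove that the convex conjugate of the cumulant-generating function has a generalised inverse Hessian at every point of its domain and in every sub-Gaussian direction. The tail condition is sharp. On a separable Hilbert space with regulator $t\|x\|^2$, we obtain a bijection between the non-zero measures that this regulator makes finite for all $t>0$ and those convex solutions of Wetterich's equation on $(0,\infty)$ whose derivatives are continuous along their graph. The bijection fails if one only considers the points at which a subgradient exists.

## 1 Introduction

Given a finite measure $\mu$ on a locally convex space, its Cramér transform $\Gamma$ is the convex conjugate of its cumulant-generating function $W$. In infinite dimensions the supremum defining $\Gamma$ is often not attained, and $\operatorname{dom}\Gamma$ often has no interior. Fischer and Ziebell [FZ25] used Tikhonov well-posedness on an asymmetrically normed space to obtain a right Gâteaux derivative nonetheless, at points satisfying a local boundedness condition. They thereby generalised a step in the derivation [Zie23] of Wetterich's equation [Wet93]. For the Cramér transforms $\Gamma_t$ of the measures $e^{-t\|x\|^2/2}\mu$ on a Hilbert space, this equation reads
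$$
\partial_t\Gamma_t(y)=\tfrac12\|y\|^2+\tfrac12\operatorname{tr}\big[\Gamma_t''(y)^{-1}\big]. \tag{1}
$$
It is commonly regarded as equivalent to the measure itself (see e.g. [Flo26]). This raises two questions: does the second derivative in (1) exist for an arbitrary measure, and does (1) single out the Cramér transforms among convex functions?

We prove the following, with second derivatives defined through symmetric difference quotients.

1. If $W$ is finite, then $\Gamma$ has an inverse Hessian at *every* point of its domain, in every sub-Gaussian direction (Theorem 3.1). No weaker tail bound suffices (Example 5.1).
2. On a separable Hilbert space, every non-zero finite measure yields a solution of (1) on $(0,\infty)$, with no moment assumption. Conversely, every convex solution on $(0,\infty)$ with the same regularity comes from a unique, possibly infinite, measure (Theorem 4.2). In this class, which is given in Definition 4.1, the initial value problem has at most one solution (Theorem 4.3).
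3. The converse is false if the conditions are imposed only where the supremum is attained. Moreover, the corresponding flow equation for $W$ has smooth convex solutions that branch off from that of any given measure at any given $t$ (Theorem 5.2).

The closest earlier work is [Zie25]. There Wetterich's equation is derived for Radon measures and a large class of regulators, under conditions for which $\operatorname{dom}\Gamma_t$ is the Lusin affine kernel of the measure. The reverse problem of obtaining measures from the flow is raised but not treated. We need no assumption on the domain, and we include its boundary points. We do not study the limit $t\to\infty$ considered there.

In finite dimensions the converse reduces to Widder's theory of positive solutions of the heat equation [Wid44, LZ19]. On Wiener space, representations of this kind can fail even for functions with the parabolic mean value property [Föl90, Röc92]. Here the functions are given only on the Cameron–Martin space, which Brownian motion leaves at once, and the main difficulty is to obtain a mean value property at all. Non-uniqueness for the linearised flow, caused by rapidly growing solutions, is discussed in [Mor22]. The non-uniqueness in Theorem 5.2 is a purely infinite-dimensional effect.

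## 2 Preliminaries

### 2.1 Cramér Transforms and Entropy

Let $X$ be a real Hausdorff locally convex space. Let $\tilde X\supseteq X$ be the algebraic dual of $X^*$ with the weak-$*$ topology, and write $\phi(y)$ for the pairing. A non-zero Borel measure $\mu$ on $X$ is **admissible** if $e^\phi\in L^1(\mu)$ for all $\phi\in X^*$. We then set
$$
W(\phi)=\ln\int e^\phi\,d\mu,\qquad \Gamma(y)=\sup_{\phi\in X^*}[\phi(y)-W(\phi)]\quad(y\in\tilde X),
$$
and call $\Gamma$ the **Cramér transform** of $\mu$. A measurable $G\ge0$ is **exponentially integrable** if $e^{\epsilon G}\in L^1(\mu)$ for some $\epsilon>0$. A functional $\psi\in X^*$ is **sub-Gaussian** if $\psi^2$ is exponentially integrable.

The **entropy** of a probability measure $\nu$ is $S(\nu)=\int p\ln p\,d\mu$ if $\nu=p\mu$, and $\infty$ otherwise. If $S(\nu)<\infty$ and $e^F\in L^1(\mu)$, the inequalities of Jensen and Young give
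$$
\int F\,d\nu\le S(\nu)+\ln\int e^F d\mu,\qquad Fp\le p\ln^+p+e^F. \tag{2}
$$
In particular, such a $\nu$ has a **mean** $m(\nu)\in\tilde X$. If $|h|\le1$ and $\int h\,d\nu=0$, then
$$
\int h^2d\nu\le S((1+h)\nu)+S((1-h)\nu)-2S(\nu)\le\int(h^2+h^4)\,d\nu, \tag{3}
$$
because the middle term equals $\int\sum_{k\ge1}\frac{h^{2k}}{k(2k-1)}\,d\nu$.

### 2.2 Well-Posedness of Entropy Minimisation

Fix an admissible $\mu$. The next two lemmas adapt classical results [DV76, Csi75, BL91].

**Lemma 2.1.** *We have $\Gamma(y)=\inf\{S(\nu):S(\nu)<\infty,\ m(\nu)=y\}$. For $y\in\operatorname{dom}\Gamma$ the infimum is attained at a unique measure $\nu_y$.*

*Proof.* Identify measures with their densities. The set $\{S\le c\}$ is convex, closed and uniformly integrable, hence weakly compact in $L^1(\mu)$. On this set, (2) gives
$$
\int_{|\phi|>R}|\phi|\,d\nu\le\frac1\lambda\Big(c+\mu(X)+\int_{|\phi|>R}e^{\lambda|\phi|}d\mu\Big)
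$$
for all $\lambda,R>0$. Choosing first $\lambda$ and then $R$ large shows that $m$ is weakly continuous on $\{S\le c\}$. Thus the infimum is attained when finite, and it defines a proper convex function of $y$ with compact sublevel sets. By (2), with equality for $F=\phi$ and $\nu=e^{\phi-W(\phi)}\mu$, the conjugate of this function is $W$. The Fenchel–Moreau theorem gives the formula, and strict convexity of $S$ gives uniqueness. ∎

**Lemma 2.2.** *Let $y\in\operatorname{dom}\Gamma$, $m(\nu_n)\to y$ and $\limsup S(\nu_n)\le\Gamma(y)$. Then $\int G\,d|\nu_n-\nu_y|\to0$ for every exponentially integrable $G$.*

*Proof.* Write $\nu_n=p_n\mu$ and $\nu_y=p\mu$. Every weak cluster point of $(p_n)$ has mean $y$ and entropy at most $\Gamma(y)$, so $p_n\to p$ weakly. By lower semicontinuity, $S(\nu_n)\to S(\nu_y)$ and $\liminf S(\frac12(\nu_n+\nu_y))\ge S(\nu_y)$. Hence (3) and the Cauchy–Schwarz inequality give
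$$
\tfrac14\|p_n-p\|_{L^1}^2\le S(\nu_n)+S(\nu_y)-2S\big(\tfrac12(\nu_n+\nu_y)\big)\to0 .
$$
The non-negative functions $1+p_n\ln p_n$ converge in measure, and their integrals converge to that of the limit. They are therefore uniformly integrable. By (2), so are the functions $Gp_n$, and Vitali's theorem applies. ∎

As in [FZ25], well-posedness implies differentiability of a conjugate function. We need this in the following form.

**Lemma 2.3.** *Let $y\in\operatorname{dom}\Gamma$ and let $G$ be exponentially integrable. Let $F_\tau$ be measurable with $|F_\tau|\le G$ and $F_\tau\to F$ almost everywhere as $\tau\searrow0$. Then*
$$
\lim_{\tau\searrow0}\ \sup_{S(\nu)<\infty,\ m(\nu)=y}\Big[\int F_\tau\,d\nu-\frac{S(\nu)-\Gamma(y)}\tau\Big]=\int F\,d\nu_y .
$$

*Proof.* Taking $\nu=\nu_y$ gives the lower bound. If $\nu$ does at least as well as $\nu_y$, then by (2)
$$
\frac{S(\nu)-\Gamma(y)}\tau\le\int G\,d\nu+\int G\,d\nu_y\le\frac{S(\nu)-\Gamma(y)}\epsilon+A,
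$$
with constants $\epsilon,A>0$ independent of $\tau$ and $\nu$. Hence $S(\nu)-\Gamma(y)\le2A\tau$ for $\tau\le\epsilon/2$. By Lemma 2.2, $\int G\,d|\nu-\nu_y|\to0$ uniformly over such $\nu$. Since $S(\nu)\ge\Gamma(y)$, the upper bound follows. ∎

### 2.3 Second Derivatives

Second-order epi-derivatives are usually taken relative to a subgradient [Roc90]. Since there may be none, we use symmetric differences.

**Definition 2.4.** Let $f$ be a proper convex function on $X$ or $\tilde X$, and let $y\in\operatorname{dom}f$, $\psi\in X^*$ and $s>0$. Set
$$
\Delta_sf(y;z)=\frac{f(y+sz)+f(y-sz)-2f(y)}{s^2},\qquad \Delta_s^\#f(y;\psi)=\sup_z\,[2\psi(z)-\Delta_sf(y;z)].
$$
If $Cf(y;\psi)=\lim_{s\searrow0}\Delta_s^\#f(y;\psi)$ exists and is finite, we call it the **inverse Hessian** of $f$ at $y$ in the direction $\psi$.

For a convex $C^2$ function on $\mathbb R^n$ with invertible Hessian, this is $\langle\psi,f''(y)^{-1}\psi\rangle$. If $\phi$ is a subgradient of $f$ at $y$, adding the Fenchel–Young inequalities for the two pairs $(\phi\pm s\psi,\,y\pm sz)$ gives
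$$
\Delta_s^\#f(y;\psi)\le\Delta_sf^*(\phi;\psi). \tag{4}
$$

## 3 The Locally Convex Case

**Theorem 3.1.** *Let $\mu$ be admissible. For every $y\in\operatorname{dom}\Gamma$ and every sub-Gaussian $\psi\in X^*$, the inverse Hessian exists and*
$$
C\Gamma(y;\psi)=\int(\psi-\psi(y))^2\,d\nu_y .
$$

*Remark 3.2.* The point $y$ may be an extreme point of the domain, and $\nu_y$ need not be equivalent to $\mu$. No Gaussian reference measure is involved. For instance, by [HS22] the theorem applies to the $\Phi^4_3$ measure on the torus and all smooth test functions.

*Proof.* Let $h$ be bounded with $\int h\,d\nu_y=0$, and define $z\in\tilde X$ by $\phi(z)=\int\phi h\,d\nu_y$. For small $s$, the probability measures $(1\pm sh)\nu_y$ have means $y\pm sz$. By Lemma 2.1 and (3),
$$
\liminf_{s\searrow0}\Delta_s^\#\Gamma(y;\psi)\ge\int(2\psi h-h^2)\,d\nu_y .
$$
Letting $h$ tend to $\bar\psi=\psi-\psi(y)$ in $L^2(\nu_y)$ proves the lower bound.

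For the upper bound, let $y\pm sz\in\operatorname{dom}\Gamma$. Write $\nu_{y\pm sz}=(1\pm h)\nu$, where $\nu$ is the average of these two measures. Then $m(\nu)=y$ and $s\psi(z)=\int\bar\psi h\,d\nu$. By (3),
$$
s^2\Delta_s\Gamma(y;z)\ge\int h^2d\nu+2[S(\nu)-\Gamma(y)] .
$$
Since $2\bar\psi h/s-h^2/s^2\le\bar\psi^2$, we obtain
$$
2\psi(z)-\Delta_s\Gamma(y;z)\le\int\bar\psi^2\,d\nu-\frac{S(\nu)-\Gamma(y)}{s^2/2}.
$$
Take the supremum over $z$ and apply Lemma 2.3 with $F_\tau=\bar\psi^2$. ∎

The same lemma also computes the derivative with respect to a regulator.

**Theorem 3.3.** *Let $\mu$ be a Borel measure on $X$, let $(Q_t)$ be real measurable functions indexed by an open interval, and set $\mu_t=e^{-Q_t/2}\mu$. Fix $t$ and assume that*

1. *$\mu_t$ is admissible,*
2. *$|Q_{t+\tau}-Q_t|\le|\tau|G$ for small $|\tau|$, where $G$ is exponentially integrable for $\mu_t$,*
3. *$\partial_tQ_t=\sum_i\omega_i^2$ almost everywhere, for a sequence $(\omega_i)$ in $X^*$.*

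*Then, for small $|\tau|$, the measure $\mu_{t+\tau}$ is admissible and its Cramér transform satisfies $\operatorname{dom}\Gamma_{t+\tau}=\operatorname{dom}\Gamma_t$. At every point $y$ of this set,*
$$
\partial_t\Gamma_t(y)=\frac12\sum_i\big[\omega_i(y)^2+C\Gamma_t(y;\omega_i)\big].
$$

*Proof.* For small $|\tau|$, the Cauchy–Schwarz inequality shows that $\mu_{t+\tau}$ is admissible and that $G$ is exponentially integrable for it. By (2), the entropies relative to $\mu_t$ and $\mu_{t+\tau}$ are then finite for the same $\nu$, and
$$
S_{t+\tau}(\nu)=S_t(\nu)+\tfrac12\int(Q_{t+\tau}-Q_t)\,d\nu. \tag{5}
$$
By Lemma 2.1 the domains agree, and with $F_\tau=(Q_t-Q_{t+\tau})/(2|\tau|)$ we have
$$
\frac{\Gamma_t(y)-\Gamma_{t+\tau}(y)}{|\tau|}=\sup_{S_t(\nu)<\infty,\ m(\nu)=y}\Big[\int F_\tau\,d\nu-\frac{S_t(\nu)-\Gamma_t(y)}{|\tau|}\Big].
$$
Lemma 2.3, applied for each sign of $\tau$, gives $\partial_t\Gamma_t(y)=\frac12\sum_i\int\omega_i^2\,d\nu_y$, where $\nu_y$ is formed with respect to $\mu_t$. Each $\omega_i$ is sub-Gaussian because $\omega_i^2\le G$ almost everywhere, so Theorem 3.1 applies. ∎

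## 4 The Hilbert Case

From now on, $X=X^*$ is an infinite-dimensional separable Hilbert space with orthonormal basis $(e_i)$, and $X_n=\operatorname{span}\{e_1,\dots,e_n\}$.

**Definition 4.1.** Let $I$ be an open interval and let $(\Gamma_t)_{t\in I}$ be proper, convex, lower semicontinuous functions on $X$ with a common domain $D$. A sequence $(t_n,y_n)$ **converges along the graph** to $(t,y)$ if $t_n\to t$, $y_n\to y$ weakly and $\Gamma_{t_n}(y_n)\to\Gamma_t(y)$. The family is a **solution of Wetterich's equation** on $I$ if the following hold.

- **(W1)** For every $(t,y)\in I\times D$, the derivative $\partial_t\Gamma_t(y)$ exists, and there is a bounded symmetric operator $C_t(y)$ with $C\Gamma_t(y;\psi)=\langle\psi,C_t(y)\psi\rangle$ for all $\psi\in X$.
- **(W2)** On $I\times D$, the functions $\partial_t\Gamma_t(y)$ and $\langle\psi,C_t(y)\psi\rangle$, $\psi\in X$, are sequentially continuous for convergence along the graph.
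- **(W3)** On $I\times D$ we have $\partial_t\Gamma_t(y)=\frac12\|y\|^2+\frac12\operatorname{tr}C_t(y)$.

Taking $z=0$ in Definition 2.4 shows that $C_t(y)\ge0$, so the trace is well defined.

**Theorem 4.2.** *For a family $(\Gamma_t)_{t>0}$ of functions on $X$, the following statements are equivalent:*

*(i) There is a non-zero Borel measure $\mu$ on $X$ such that, for every $t>0$, the measure $\mu_t=e^{-t\|x\|^2/2}\mu$ is finite and has Cramér transform $\Gamma_t$.*

*(ii) $(\Gamma_t)$ is a solution of Wetterich's equation on $(0,\infty)$.*

*The measure in (i) is unique.*

The proof rests on a mean value property, which also holds on bounded intervals. Let $(\beta_i)$ be independent real Brownian motions and put $B^n=\sum_{i\le n}\beta_ie_i$. For a solution, we write $W_t=\Gamma_t^*$ and $Z_t=e^{W_t}$.

**Theorem 4.3.** *Every solution of Wetterich's equation on $I$ satisfies*
$$
Z_s(\phi)=\lim_{n\to\infty}\mathbb E\,Z_t(\phi+B^n_{t-s})\qquad(s<t\text{ in }I,\ \phi\in X). \tag{6}
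$$
*In particular, two solutions that agree at some $t\in I$ agree at all $s\in I$ with $s\le t$.*

*Remark 4.4.* No growth condition or uniform bound on $C_t$ is assumed. The proof uses (W2) and (W3) at a limit point where $\Gamma_t$ need not have a subgradient. By Theorem 5.2, such points cannot be left out.

We first transfer the regularity of $\Gamma_t$ to $W_t$.

**Lemma 4.5.** *Let $(\Gamma_t)$ be a solution on $I$. Then each $W_t$ is finite and continuous, $W_t$ is non-increasing in $t$, and $\Gamma_t-\langle\phi,\cdot\rangle$ has a unique minimiser $Y(t,\phi)$. Moreover:*

*(a) If $t_n\to t\in I$, if $y_n=Y(t_n,\phi_n)$ converges weakly to $y\in D$, and if $\langle\phi_n,y_n-y\rangle\to0$, then $(t_n,y_n)\to(t,y)$ along the graph.*

*(b) If $(t_n,\phi_n)\to(t,\phi)$ in $I\times X$, then $(t_n,Y(t_n,\phi_n))\to(t,Y(t,\phi))$ along the graph.*

*(c) $W$ is of class $C^{1,2}$ on $I\times E$ for every finite-dimensional subspace $E$. With $y=Y(t,\phi)$,*
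$$
\partial_tW_t(\phi)=-\partial_t\Gamma_t(y),\qquad\partial_\psi W_t(\phi)=\langle\psi,y\rangle,\qquad\partial_\psi^2W_t(\phi)=\langle\psi,C_t(y)\psi\rangle .
$$

*Proof.* By (W3), $\Gamma_t\ge\Gamma_s+\frac12(t-s)\|\cdot\|^2$ for $s<t$. Since $\Gamma_s$ has an affine minorant, $\Gamma_t$ grows at least quadratically, locally uniformly in $t$. This gives the assertions on $W_t$ and the existence of minimisers. For $y\in D$, Definition 2.4 gives
$$
\liminf_{s\searrow0}\Delta_s\Gamma_t(y;z)\ge\frac{\langle\psi,z\rangle^2}{M}\qquad\text{whenever }M>\langle\psi,C_t(y)\psi\rangle, \tag{7}
$$
as one sees by using the direction $\langle\psi,z\rangle\psi/M$. Thus $\Gamma_t$ is affine on no segment, and the minimiser is unique. It is therefore the Gâteaux gradient of $W_t$.

(a) If $t_n\to t$ and $y_n\to y$ weakly, then $\liminf\Gamma_{t_n}(y_n)\ge\Gamma_s(y)$ for all $s<t$, and hence
$$
\liminf\Gamma_{t_n}(y_n)\ge\Gamma_t(y). \tag{8}
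$$
Under the hypotheses of (a), we also have $\Gamma_{t_n}(y_n)\le\Gamma_{t_n}(y)+\langle\phi_n,y_n-y\rangle\to\Gamma_t(y)$.

(b) The sequence $Y(t_n,\phi_n)$ is bounded. By (8), each of its weak cluster points minimises $\Gamma_t-\langle\phi,\cdot\rangle$. So it converges weakly to $Y(t,\phi)$, and (a) applies.

(c) By (b) and (W2), $W$ and the three claimed derivatives are jointly continuous. For $t'>t$ and $y'=Y(t',\phi)$,
$$
\Gamma_{t'}(y')-\Gamma_t(y')\le W_t(\phi)-W_{t'}(\phi)\le\Gamma_{t'}(y)-\Gamma_t(y).
$$
The left side equals $(t'-t)\,\partial_\theta\Gamma_\theta(y')$ for some $\theta\in(t,t')$. Since $\Gamma_\theta(y')\le\Gamma_{t'}(y')$, (b) and (8) show that $(\theta,y')\to(t,y)$ along the graph as $t'\searrow t$. Hence $t\mapsto W_t(\phi)$ has the claimed continuous right derivative, and so it is $C^1$.

For the second derivative, fix $t,\phi,\psi$ and put
$$
g(u)=W_t(\phi+u\psi),\qquad y_u=Y(t,\phi+u\psi),\qquad c(u)=\langle\psi,C_t(y_u)\psi\rangle .
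$$
Fix $u$ and $M>c(u)$. As $s\searrow0$, arbitrary points of the segments $[y_u,y_{u+s}]$ converge to $y_u$ along the graph, by (b), convexity and (8). For small $s$, (7) therefore holds with this $M$ on the whole segment.

Let $z=y_{u+s}-y_u$. The convex function $r\mapsto\Gamma_t(y_u+rz)$ on $(0,1)$ then has second derivative at least $\langle\psi,z\rangle^2/M$ almost everywhere. Its slopes lie between $\langle\phi+u\psi,z\rangle$ and $\langle\phi+(u+s)\psi,z\rangle$. Thus $\langle\psi,z\rangle^2/M\le s\langle\psi,z\rangle$, which gives
$$
0\le g'(u+s)-g'(u)=\langle\psi,z\rangle\le Ms .
$$
The continuous monotone function $g'$ thus has upper right Dini derivative at most $c$. So it is locally Lipschitz with $g''\le c$ almost everywhere. By (4), $g''\ge c$ wherever $g''$ exists. Hence $g\in C^2$ and $g''=c$. By polarisation, all distributional second derivatives of $W_t$ on $E$ are jointly continuous, which proves (c). ∎

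*Proof of Theorem 4.3.* On $I\times D$ define
$$
k_n(t,y)=\partial_t\Gamma_t(y)-\frac12\sum_{i\le n}\big[\langle e_i,y\rangle^2+\langle e_i,C_t(y)e_i\rangle\big].
$$
By (W2), each $k_n$ is continuous along the graph. By (W3), $k_n\searrow0$ pointwise. Lemma 4.5 gives
$$
\partial_tZ_t(\phi)+\frac12\sum_{i\le n}\partial_{e_i}^2Z_t(\phi)=-k_n(t,Y(t,\phi))\,Z_t(\phi). \tag{9}
$$
By Itô's formula, $Z_{s+u}(\phi+B^n_u)$ is a positive local supermartingale, so
$$
\mathbb E\,Z_t(\phi+B^n_{t-s})\le Z_s(\phi). \tag{10}
$$
The left side increases with $n$ by Jensen's inequality. It remains to prove "$\le$" in (6). Translating $t$ and subtracting $\langle\phi,\cdot\rangle$ from $\Gamma_t$ both preserve solutions. We may therefore assume $s=0$ and $\phi=0$, and we call the final time $T$.

**Step 1: Releasing the coordinates one at a time.** Fix $\epsilon>0$. Starting from $\sigma_0=0$ and $\Phi^0=0$, define processes on $[0,T]$ and stopping times recursively by
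$$
\Phi^n_t=\sum_{i\le n}[\beta_i(t)-\beta_i(t\wedge\sigma_i)]\,e_i,\qquad
\sigma_{n+1}=T\wedge\inf\{t\in[\sigma_n,T]:k_n(t,Y(t,\Phi^n_t))\ge\epsilon\}.
$$
For $m\le n$ we have $\Phi^n=\Phi^m$ on $[0,\sigma_{m+1}]$. On $[\sigma_m,\sigma_{m+1})$ exactly the first $m$ coordinates move, and $k_m<\epsilon$ along the path.

By Lévy's characterisation, the processes $\tilde\beta_i(t)=\beta_i(t)-2\beta_i(t\wedge\sigma_i)$ are independent Brownian motions. With $\tilde B^n=\sum_{i\le n}\tilde\beta_ie_i$ we have
$$
\Phi^n=\tfrac12(B^n+\tilde B^n). \tag{11}
$$
Comparison through such an average is an idea from [Haj85].

**Step 2: A maximal inequality.** Choose $\delta>0$ with $-2\delta\in I$, and $\lambda>1$ with $(\lambda^4-1)T\le\delta$. We claim that
$$
Z^*=\sup\{Z_t(\alpha\Phi^n_t):n\ge0,\ 0\le t\le T,\ |\alpha|\le\lambda\}
$$
is integrable.

Let $[a,b]\subseteq[0,T]$ have length at most $\delta$, and put $M_n=\sup_{t\le b}Z_a(\lambda B^n_t)$. By convexity, $Z_a(\lambda B^n_t)$ is a submartingale in $t$, and $M_n$ is a submartingale in $n$. We apply Doob's $L^\lambda$ inequality twice, as in [Cai70], then convexity of $W_a$, and finally Brownian scaling and (10). This gives
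$$
\mathbb E\sup_nM_n^\lambda\le A\sup_n\mathbb E\,Z_a(\lambda B^n_b)^\lambda\le A'\sup_n\mathbb E\,Z_a(\lambda^2B^n_b)\le A'Z_{a-\lambda^4b}(0)<\infty
$$
for some constants $A,A'$, since $a-\lambda^4b\ge-2\delta$. We have $Z_t\le Z_a$ on $[a,b]$, and finitely many such intervals cover $[0,T]$. The same bound holds for $-B^n$ and $\pm\tilde B^n$, so the claim follows from (11) and convexity.

For $y=Y(t,\phi)$, the Fenchel–Young inequality and convexity give
$$
(\lambda-1)\Gamma_t(y)\le W_t(\lambda\phi)-\lambda W_t(\phi)\le W_t(\lambda\phi)+\lambda W_t(-\phi)-2\lambda W_t(0).
$$
Since $\Gamma_0\le\Gamma_t$, there is almost surely an integer $c$ such that all the points $Y(t,\Phi^n_t)$ lie in the weakly compact set $K_c=\{\Gamma_0\le c\}\subseteq D$.

**Step 3: Equicontinuity.** Fix an integer $c$ with $K_c\ne\emptyset$ and define the seminorm $\|\phi\|_c=\sup_{y\in K_c}|\langle\phi,y\rangle|$. Then
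$$
e^{\|\phi\|_c}\le e^c[Z_0(\phi)+Z_0(-\phi)],
$$
so (10) gives $\sup_n\mathbb E\|B^n_\delta\|_c^4<\infty$. Doob's inequality in $n$ and Brownian scaling yield
$$
\mathbb E\sup_n\|B^n_t-B^n_{t'}\|_c^4\le A_c|t-t'|^2 .
$$
By Kolmogorov's chaining argument, the paths $(B^n)_n$ are almost surely uniformly equicontinuous on $[0,T]$ for $\|\cdot\|_c$. The same holds for $(\tilde B^n)_n$, and hence for $(\Phi^n)_n$. Almost surely this is true for all such $c$ at once.

**Step 4: Only finitely many coordinates are released.** Consider a sample for which the conclusions of Steps 2 and 3 hold, and suppose that $\sigma_n<T$ for all $n$. Put
$$
t_n=\sigma_{n+1},\qquad\phi_n=\Phi^n_{t_n},\qquad y_n=Y(t_n,\phi_n).
$$
Then $k_n(t_n,y_n)\ge\epsilon$, and $t_n$ increases to some $\zeta\le T$. Let $c$ be as in Step 2. Since $\phi_m=\Phi^n_{t_m}$ for $m\le n$, Step 3 shows that $(\phi_n)$ is Cauchy for $\|\cdot\|_c$.

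Pass to a subsequence along which $y_n$ converges weakly to some $y\in K_c$. For every $m$,
$$
\limsup_n|\langle\phi_n,y_n-y\rangle|\le2\limsup_n\|\phi_n-\phi_m\|_c ,
$$
so $\langle\phi_n,y_n-y\rangle\to0$. By Lemma 4.5(a), $(t_n,y_n)\to(\zeta,y)$ along the graph. Since $k_m\ge k_n$ for $m\le n$, it follows that
$$
k_m(\zeta,y)=\lim_nk_m(t_n,y_n)\ge\epsilon\qquad\text{for every }m.
$$
This contradicts (W3) at $(\zeta,y)$. Hence, almost surely, $\sigma_n=T$ for all large $n$.

**Step 5: Conclusion.** By (9) and Step 1, the process $e^{\epsilon t}Z_t(\Phi^n_t)$ stopped at $\sigma_{n+1}$ is a local submartingale. It is dominated by $e^{\epsilon T}Z^*$, so
$$
e^{-\epsilon T}Z_0(0)\le\mathbb E\,Z_{\sigma_{n+1}}(\Phi^n_{\sigma_{n+1}})\le\mathbb E\,Z_T(\Phi^n_T)+\mathbb E[Z^*;\,\sigma_{n+1}<T].
$$
The last term tends to zero by Step 4. By (11) and convexity, $\mathbb E\,Z_T(\Phi^n_T)\le\mathbb E\,Z_T(B^n_T)$. Letting $n\to\infty$ and then $\epsilon\to0$ proves (6). ∎

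*Proof of Theorem 4.2.* $(i)\implies(ii)$: Each $\mu_t$ is admissible, and $\|x\|^2$ is exponentially integrable for it. Measures of finite entropy thus have finite second moments, so $\operatorname{dom}\Gamma_t\subseteq X$. Theorems 3.1 and 3.3, with $Q_t=t\|x\|^2$ and $\omega_i=e_i$, show that the domain is independent of $t$ and that (W1) and (W3) hold. If $\nu_{t,y}$ denotes the entropy minimiser for $\mu_t$, then $C_t(y)$ is its covariance and $\partial_t\Gamma_t(y)=\frac12\int\|x\|^2d\nu_{t,y}$.

Let $(t_n,y_n)\to(t,y)$ along the graph and put $\nu_n=\nu_{t_n,y_n}$. By (5) and (2),
$$
\Gamma_{t_n}(y_n)\ge-\ln\mu_{t/2}(X)+\tfrac12\big(t_n-\tfrac t2\big)\int\|x\|^2d\nu_n .
$$
So the second moments of the $\nu_n$ are bounded, and (5) gives $S_t(\nu_n)\to\Gamma_t(y)$. By Lemma 2.2, $\int(1+\|x\|^2)\,d|\nu_n-\nu_{t,y}|\to0$. This proves (W2).

$(ii)\implies(i)$: Let $t,\tau>0$ and $\phi\in X_m$. By (6) and a translation of the Gaussian integral,
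$$
e^{\|\phi\|^2/(2\tau)}Z_t(\phi)=\lim_{n\to\infty}\mathbb E\big[Z_{t+\tau}(B^n_\tau)\,e^{\langle\phi,B^m_\tau\rangle/\tau}\big].
$$
As a function of $\phi\in X_m$, each expectation is the Laplace transform of a finite measure. An everywhere finite pointwise limit of such transforms is again one, because the measures have uniformly bounded exponential moments of every order. Letting $\tau\to\infty$ therefore shows that $Z_t$ is a Laplace transform on each $X_m$.

The corresponding measures are consistent, so they define a finite measure $\rho_t$ on $\mathbb R^{\mathbb N}$. Letting $n\to\infty$ in (9) gives
$$
\int\sum_ix_i^2\;e^{\langle\phi,x\rangle}\,d\rho_t=-2\,\partial_tZ_t(\phi)<\infty\qquad\Big(\phi\in\bigcup_mX_m\Big).
$$
In particular, $\rho_t$ is concentrated on $\ell^2=X$. Its finite-dimensional marginals are weakly continuous in $t$, so $(\rho_t)$ is a measurable family. Integrating in $t$ and using the uniqueness of Laplace transforms, we find
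$$
\rho_s=\rho_t+\frac12\int_s^t\|x\|^2\rho_u\,du\qquad(0<s<t).
$$
On each ball, Grönwall's inequality in total variation gives $\rho_t=e^{-(t-s)\|x\|^2/2}\rho_s$. Thus $\mu=e^{t\|x\|^2/2}\rho_t$ is independent of $t$, and $\mu_t=\rho_t$.

The cumulant-generating function of $\mu_t$ is continuous and agrees with $W_t$ on a dense subspace, hence everywhere. So $\Gamma_t=W_t^*$ is the Cramér transform of $\mu_t$. Finally, $\mu$ is unique because $\Gamma_t^*$ determines $\mu_t$. ∎

## 5 Examples

The first example shows that the Gaussian tails in Theorem 3.1 cannot be replaced by any slower decay.

**Example 5.1.** Let $\Psi:[0,\infty)\to[0,\infty)$ satisfy $\Psi(u)/u\to\infty$ and $\Psi(u)/u^2\to0$ as $u\to\infty$. We construct an admissible $\mu$ with $\int e^{\Psi(\|x\|)}d\mu<\infty$, and a point $y\in\operatorname{dom}\Gamma$ at which the inverse Hessian fails to exist in one direction although $\nu_y$ has finite second moment.

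Index the basis from $0$. For $n\ge1$, choose $L_n\ge1$ so large that
$$
M_n=\Psi\big(\sqrt{1+L_n^2}\big)+L_n+n\le8^{-n}L_n^2 .
$$
Let $p_n=c\,2^{-n}/M_n$, with $c\ge1$ chosen so that $\sum p_n=1$. Put $A_n=p_nL_n^2\ge4^n$ and $q_n=A_n^{-2}$, and define
$$
\pi_n=(1-2q_n)\delta_{e_n}+q_n\delta_{e_n+L_ne_0}+q_n\delta_{e_n-L_ne_0},\qquad\mu=\sum_ne^{-M_n}\pi_n,\qquad\nu=\sum_np_n\pi_n .
$$
Then $\mu$ has the required tails. Moreover, $S(\nu)\le c$ and $\int\|x\|^2d\nu=1+2\sum A_n^{-1}<\infty$. Every measure of finite entropy with mean $y=\sum p_ne_n$ gives mass $p_n$ to the support of $\pi_n$. By Jensen's inequality, $\nu=\nu_y$.

Replacing $\pi_n$ by $\delta_{e_n\pm L_ne_0}$ in $\nu$ moves the mean by $\pm s_ne_0$, where $s_n=p_nL_n\to0$. It raises the entropy by $2p_n\ln A_n$. For every $\lambda>0$, the choice $z=\lambda e_0$ therefore gives
$$
\Delta^\#_{s_n/\lambda}\Gamma(y;e_0)\ge2\lambda-4\lambda^2\,\frac{\ln A_n}{A_n}\to2\lambda .
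$$
Hence $\limsup_{s\searrow0}\Delta_s^\#\Gamma(y;e_0)=\infty$.

The second example concerns the points without a subgradient. Wetterich's equation is customarily obtained by Legendre transformation of
$$
\partial_tW+\tfrac12\operatorname{tr}D^2W+\tfrac12\|\nabla W\|^2=0, \tag{12}
$$
which only reaches the points $y=\nabla W_t(\phi)$. We call $W$ a **smooth convex solution** of (12) if it is $C^\infty$ in the Fréchet sense, convex in $\phi$, has a Hessian $D^2W$ in $\phi$ that is jointly continuous in trace norm, and satisfies (12) everywhere. By differentiation under the integral, the cumulant-generating functions of the measures $\mu_t$ in Theorem 4.2(i) form such a solution.

**Theorem 5.2.**

*(a) There is a proper, convex, lower semicontinuous $\gamma$ on $X$ such that $\Gamma_t=t+\gamma$ satisfies (W1)–(W3) on $(0,\infty)$ with $D$ replaced by the set of points at which $\gamma$ has a subgradient, but does not satisfy Theorem 4.2(i).*

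*(b) Let $\mu$ be as in Theorem 4.2(i), let $W_t$ be the cumulant-generating function of $\mu_t$, and let $T>0$. Then (12) has a smooth convex solution on $(0,\infty)\times X$ that equals $W_t$ for $t\ge T$ and is everywhere larger than $W_t$ for $t<T$.*

*Proof.* Let $J$ be an open interval and let $\theta\in C^\infty(J)$ satisfy $\theta'\le-1$. We first construct $v$ such that $\theta+v$ is a smooth convex solution on $J\times X$ and
$$
v_t(0)=0,\qquad\|\nabla v\|\le1,\qquad|\partial_tv|\le1. \tag{13}
$$
The idea is that in high dimension a convex function can have a large Laplacian and a small gradient.

**The inductive step.** We define smooth functions $v_j$ on $J\times E_j$, where $E_j=X_{n_j}$, and extend them to $J\times X$ by orthogonal projection. Start with $E_0=\{0\}$ and $v_0=0$, and set
$$
d_j=-\theta'-\partial_tv_j-\tfrac12\operatorname{tr}D^2v_j-\tfrac12\|\nabla v_j\|^2 .
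$$
Assume that $\inf d_j>0$, that $\nabla v_j$ is bounded, and that $D^2v_j$ is positive definite on $E_j$. Let $(J_j)$ be an increasing sequence of compact intervals whose interiors cover $J$.

Choose $0<\kappa\le2^{-j}$ with $2\kappa\le\inf d_j$. Choose a smooth, compactly supported $\chi:J\times E_j\to[0,1]$ that equals $1$ on $J_j\times\{\|\xi\|\le j\}$. Put
$$
a=\kappa+\chi\,(d_j-2\kappa),\qquad b=L/a .
$$
Then $\kappa\le a\le d_j-\kappa$ and $a$ is bounded. We can thus fix $L>0$ so large that $L/\sqrt{b^2+j^2}\ge a-\kappa$ everywhere. For $(\xi,\eta)\in E_{j+1}=E_j\oplus\mathbb R^N$, define
$$
r=\sqrt{b(t,\xi)^2+\|\eta\|^2},\qquad w=\frac{2L}N(r-b),\qquad v_{j+1}=v_j+w .
$$

The function $b$ is bounded away from zero and constant outside a compact set. Hence each derivative of $w$ of positive order, as a multilinear form in all variables, is uniformly $O(1/N)$ as $N\to\infty$. The block
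$$
D_\eta^2w=\frac{2L}N\Big(\frac{\mathrm{id}}r-\frac{\eta\otimes\eta}{r^3}\Big)
$$
is positive definite with trace $2L/r+O(1/N)$. The rest of $D^2w$ has rank at most $2n_j$, so its trace norm is $O(1/N)$. Since $L/r\le a$, we have, uniformly,
$$
d_{j+1}=d_j-L/r+O(1/N),\qquad\|D^2w\|_{\mathrm{tr}}\le2a+O(1/N).
$$

Furthermore,
$$
D^2w=\frac{2L}N\Big[P+\Big(\frac br-1\Big)D^2b\Big],
$$
where $P\ge0$ is the pull-back of the Hessian of the Euclidean norm under $(\xi,\eta)\mapsto(b,\eta)$. The form $D^2b$ acts only on $E_j$ and vanishes outside $\operatorname{supp}\chi$. On that compact set, $D^2v_j$ is uniformly positive definite. We can therefore choose $N$ so large that:

1. the derivatives of $w$ of orders $1,\dots,j+2$ are bounded by $2^{-j-1}$;
2. $d_{j+1}\ge\kappa/2$ everywhere, and $d_{j+1}\le3\cdot2^{-j}$ on $J_j\times\{\|\phi\|\le j\}$;
3. $\|D^2w\|_{\mathrm{tr}}\le2d_j$;
4. $D^2v_{j+1}\ge(1-2^{-j-1})D^2v_j+\frac{2L}NP$.

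Since $P$ is positive on non-zero vectors $(0,\eta)$, property 4 shows that $D^2v_{j+1}$ is positive definite on $E_{j+1}$. This completes the induction.

**The limit.** We have $v_j(t,0)=0$. By property 1, $v_j$ converges to a smooth $v$ satisfying (13). Each derivative of positive order converges uniformly on $J\times X$ and is bounded. By properties 2 and 3, $d_j\to0$ and $D^2v_j$ converges in trace norm, uniformly on each $J_m\times\{\|\phi\|\le m\}$. Thus $\theta+v$ is a smooth convex solution. By property 4,
$$
v-c_jv_j\text{ is convex in }\phi,\qquad\text{where }c_j=\prod_{i\ge j}(1-2^{-i-1})\to1. \tag{14}
$$
If $\theta(t)=-t$, we may take every $\chi$ to be independent of $t$ and compactly supported in $E_j$. Then $v$ is independent of $t$.

**(a)** Take $\theta(t)=-t$ and $\gamma=v^*$. The points at which $\gamma$ has a subgradient are those of the form $y=\nabla v(\phi)$. We claim that the inverse Hessian there is $D^2v(\phi)$.

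The upper bound follows from (4). For the lower bound, put $f=c_jv_j$ and $g=v-f$. By (14), for $z\in E_j$,
$$
\gamma(y+z)\le f^*(\nabla f(\phi)+z)+g^*(\nabla g(\phi)),
$$
with equality at $z=0$. On $E_j$, the function $f^*$ is $C^2$ near $\nabla f(\phi)$, with Hessian $D^2f(\phi)^{-1}$ at that point. Choosing $z=D^2f(\phi)\psi$ in Definition 2.4 gives
$$
\liminf_{s\searrow0}\Delta_s^\#\gamma(y;\psi)\ge c_j\langle\psi,D^2v_j(\phi)\psi\rangle .
$$
Letting $j\to\infty$ proves the claim. Hence (W1) holds at these points, and (W3) follows from (12).

For (W2), let $y_n=\nabla v(\phi_n)$ converge weakly to $y=\nabla v(\phi)$ with $\gamma(y_n)\to\gamma(y)$. Then
$$
v(\phi)-v(\phi_n)-\langle\nabla v(\phi_n),\phi-\phi_n\rangle=\gamma(y_n)-\gamma(y)-\langle\phi,y_n-y\rangle\to0 .
$$
By (14), the left side also tends to zero with $v_j$ in place of $v$. Since $D^2v_j$ is positive definite on $E_j$, the projections of $\phi_n$ to $E_j$ converge to that of $\phi$. As $D^2v_j\to D^2v$ uniformly in operator norm, we get $D^2v(\phi_n)\to D^2v(\phi)$. Since $\partial_t\Gamma_t=1$, this proves (W2).

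Suppose that $(\Gamma_t)$ came from a measure $\mu$. Then $\int e^{-t\|x\|^2/2}d\mu=e^{-t}$ for all $t>0$, so $\mu$ is a probability measure on the sphere $\|x\|^2=2$. But then $\ln\int e^{\langle\phi,x\rangle}d\mu=v(\phi)\le\|\phi\|$ for all $\phi$. This forces $\|x\|\le1$ almost everywhere, a contradiction.

**(b)** Take $J=(0,T)$ and $\theta(t)=-t-1/(T-t)$. Let $U=e^{\theta+v}$ for $t<T$ and $U=0$ for $t\ge T$. The function $e^\theta$ vanishes to infinite order at $T$, the derivatives of $v$ are bounded, and (12) and (13) give $0\le\operatorname{tr}D^2v\le2|\theta'|+2$. Hence $U$ is smooth on $(0,\infty)\times X$, and its Hessian is continuous in trace norm.

Both $U$ and $e^W$ solve the linear equation $\partial_tZ+\frac12\operatorname{tr}D^2Z=0$. Since sums of logarithmically convex functions are logarithmically convex, $\ln(e^W+U)$ is the required solution. ∎
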